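\documentclass[letterpaper,12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conj}[1]{\overline{#1}}
\newcommand{\Sub}{\mathcal{T}}
\newcommand{\Pth}{\mathcal{P}}
\newcommand{\Fea}{\mathcal{F}}
\newcommand{\Dem}{\mathcal{S}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\chl}{ch}

\begin{document}

\title{High-voltage solution in radial networks with arbitrary $R/X$ ratios: Existence, equivalent algorithms and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a radial network whose lines share one $R/X$ ratio, solvable power flow equations always have a high-voltage solution, and a fixed-point iteration, a convex relaxation and an energy function all find it. We extend this theorem to arbitrary $R/X$ ratios, with line charging, capacitor banks and injections of either sign. Let $\Delta$ be the spread of the impedance angles, and let $\Lambda$ be an explicit, voltage-normalized index of reverse flow. If the relaxation has a feasible point with $\tan(\Delta/2)e^{\Lambda}\le 1$, then the power flow equations have a solution whose voltage magnitudes dominate those of every other solution. A backward/forward sweep and the relaxation compute it, and so does a dual energy function except on the feasibility boundary. For a common ratio and no shunts the condition always holds. The constant $1$ is optimal for every $\Delta>0$. With any larger constant a solution can fail to exist, a solvable network can lack a high-voltage solution, and deciding solvability is NP-hard, even without voltage or line limits.
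\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{lmost} every steady-state study of a distribution grid begins by solving the AC power flow equations. These equations can have many solutions or none. The one usually wanted is the \emph{high-voltage solution}, whose voltage magnitude at each bus is at least that of any other solution. One would like to know that it exists, and to have a solver that cannot miss it.

Dvijotham, Mallada and Simpson-Porco \cite{DMS} obtained both guarantees for radial networks with a common $R/X$ ratio and no shunt elements, and left the removal of these assumptions as future work. The common ratio is essential to their argument. It allows a rotation that makes the network lossless, after which half of the line flows are known in advance. Real feeders mix overhead lines, cables and transformers, and for them the literature offers three kinds of results.

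\begin{enumerate}
\item[(i)] \emph{Existence and regularity in a prescribed region.} Early results are \cite{CB,MC}. Fixed-point arguments give sufficient conditions for a solution that is unique near a nominal point \cite{BZ,WBLP,CS}. Dai \cite{Dai} proves monotone responses to the substation voltage under sign conditions, at points assumed to lie in a stability region. Me\v{s}ter \cite{Mester} determines where the voltage on one line ceases to be monotone in active power.
\item[(ii)] \emph{Exactness of conic relaxations} \cite{Jabr,FL} of optimal power flow. The closest results to ours are those of Gan, Li, Topcu and Low \cite{GLTL}, who bound reverse flows relative to a voltage floor, and of Huang, Wu, Wang and Zhao \cite{HWWZ}, who restrict their direction. Neither condition covers all injections when the ratio is common, so neither contains \cite{DMS}. Shunts are treated in \cite{Nick}, and regional certificates are combined in \cite{Dai}.
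\item[(iii)] \emph{Obstructions.} Dymarsky and Turitsyn \cite{DT} show that the solvability set loses convexity when the ratios differ, although part of it stays convex when they are close. Feasibility problems with operating limits are NP-hard \cite{LGV,BV}.
\end{enumerate}

We determine how much reverse flow the conclusions of \cite{DMS} tolerate for a given spread $\Delta$ of impedance angles. In terms of the index $\Lambda$ defined in \eqref{eq:Lambda}, there are two regimes:
\begin{enumerate}
\item[1)] if the relaxation has a point with $\Lambda\le\log\cot(\Delta/2)$, then a high-voltage solution exists and the algorithms find it;
\item[2)] under any larger bound on $\Lambda$, this is false and solvability is NP-hard.
\end{enumerate}

\subsection{Assumptions and contributions}

We assume the following.\\
(i) \emph{Balanced radial operation:} there is one slack bus, and every other bus has a constant-power demand of arbitrary sign.\\
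(ii) \emph{Line model:} series impedances are nonzero, with nonnegative resistance and reactance. Shunts are capacitive, which covers $\Pi$-model charging and capacitor banks. Ideal transformers with fixed taps are allowed, since on a tree they are eliminated by referring all quantities to the substation side.\\
(iii) \emph{No resonance:} the matrix $A$ in \eqref{eq:A} has spectral radius below one. Without shunts, $A=0$.\\
(iv) \emph{Nonzero voltages:} as in \cite{DMS}, solutions have positive voltage magnitudes.

Our contributions are as follows.\\
(i) \emph{Existence and equivalent algorithms:} Theorem \ref{thm:main} extends the main theorem of \cite{DMS} to a class of \emph{admissible} voltage profiles. The solution obtained dominates all solutions, admissible or not.\\
(ii) \emph{Explicit conditions:} Theorem \ref{thm:adm} shows that $\tan(\Delta/2)e^{\Lambda}\le1$ implies admissibility. Admissibility also covers the whole setting of \cite{DMS}, all shunt-free networks that only consume active and reactive power, and the condition of \cite{GLTL} for fixed injections.\\
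(iii) \emph{Sharpness:} Theorem \ref{thm:sharp} shows that the threshold cannot be raised for any $\Delta>0$.

Section \ref{sec:pf} sets up the model and Section \ref{sec:alg} the algorithms. Section \ref{sec:main} contains the theorems, and Section \ref{sec:concl} concludes. Auxiliary lemmas are proved in the appendix.

\section{AC power flow equations}\label{sec:pf}

The following notation is used throughout.\\
$\jj=\sqrt{-1}$ and $[n]=\{1,\dots,n\}$. Vector inequalities are componentwise.\\
$\ip{a}{b}=\re(\conj a b)$ is the Euclidean inner product on $\Cx\cong\R^2$.\\
A \emph{cone} is a convex cone in $\Cx$ containing $0$.\\
$K^*=\{u:\ip{u}{\xi}\ge0\text{ for all }\xi\in K\}$ is the dual of a cone $K$.

The network is a tree on $\{0,\dots,n\}$ rooted at the slack bus, where $V_0=1$. Line $k\in[n]$ joins bus $k$ to its parent $\pi(k)$ and has impedance $z_k=r_k+\jj x_k$. We write $\chl(k)$ for the children of $k$, $\Sub_k$ for $k$ together with its descendants, and $\Pth_k$ for the lines on the path from $0$ to $k$. Bus $k$ has net demand $d_k\in\Cx$ and shunt susceptance $b_k\ge0$. Let $YV+Y_0$ be the vector of currents injected at buses $1,\dots,n$, where $Y$ is the reduced admittance matrix including shunts. The power flow equations are
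\begin{equation}\label{eq:bim}
f_k(V):=-V_k\conj{(YV+Y_0)_k}=d_k,\qquad k\in[n].
\end{equation}

Put $I_k=(V_{\pi(k)}-V_k)/z_k$, $v_k=|V_k|^2$ and $\ell_k=|I_k|^2$. The powers at the sending and receiving ends of line $k$ are $S_k=V_{\pi(k)}\conj{I_k}$ and $R_k=V_k\conj{I_k}$. Then \eqref{eq:bim} gives the branch flow equations of Baran and Wu \cite{BW}:
\begin{subequations}\label{eq:pf}
\begin{align}
R_k&=d_k-\jj b_kv_k+\textstyle\sum_{m\in\chl(k)}S_m,\label{eq:a}\\
S_k&=R_k+z_k\ell_k,\label{eq:b}\\
v_k&=v_{\pi(k)}-\ip{z_k}{R_k+S_k},\label{eq:c}\\
|S_k|^2&=v_{\pi(k)}\ell_k.\label{eq:d}
\end{align}
\end{subequations}
Every voltage vector is extended by $v_0=1$. Conversely, a solution of \eqref{eq:pf} with $v>0$ gives a solution of \eqref{eq:bim} through $V_k=V_{\pi(k)}-z_k\conj{S_k}/\conj{V_{\pi(k)}}$. Working from the leaves, \eqref{eq:a}--\eqref{eq:c} determine $(\ell,R,S)$ as an affine function of $(v,d)$. We therefore identify a solution with its vector $v\in\R^n_{>0}$.

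Setting $\ell=0$ in \eqref{eq:a}--\eqref{eq:c} gives the lossless model
\begin{equation}\label{eq:lin}
\hat S_k=\sum_{m\in\Sub_k}(d_m-\jj b_m\hat v_m),\qquad
\hat v_k=1-2\sum_{h\in\Pth_k}\ip{z_h}{\hat S_h}.
\end{equation}
This is a linear system for $\hat v$ with matrix $\mathrm{Id}-A$, where
\begin{equation}\label{eq:A}
A_{km}=2b_m\sum_{h\in\Pth_k\cap\Pth_m}x_h\ge0.
\end{equation}
By assumption (iii), $(\mathrm{Id}-A)^{-1}=\sum_{t\ge0}A^t$ is entrywise nonnegative. Thus $\hat v$ and $\hat S$ are explicit affine functions of $d$.

Let $K_k$ be the cone generated by $\{z_m,\jj b_m:m\in\Sub_k\}$, and let $K=\sum_kK_k$. These cones lie in the first quadrant, so $K_k\subseteq K\subseteq K^*\subseteq K_k^*$. The \emph{spread} $\Delta\in[0,\pi/2]$ is the opening angle of $K$. The \emph{reverse flow index} of $v\in\R^n_{>0}$ is
\begin{equation}\label{eq:Lambda}
\Lambda(v)=\max_{k\in[n]}\sum_{h\in\Pth_k}\varepsilon_h,\qquad
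\varepsilon_h=\frac{2|z_h|\dist(\hat S_h,K)}{v_{\pi(h)}}.
\end{equation}
A lossless flow lying in $K$ contributes nothing, however large it is. The setting of \cite{DMS} has $\Delta=0$.

\section{Solving the power flow equations}\label{sec:alg}

The three algorithms of \cite{DMS} are written in variables that require a common ratio. We replace each by a counterpart defined for any ratios. Fix weights $w\in\R^n_{>0}$.

\subsection{Convex relaxation approach}

Define $g_k(v)=\ell_k-|S_k|^2/v_{\pi(k)}$, with $\ell$ and $S$ given by \eqref{eq:a}--\eqref{eq:c}. This function is jointly concave in $(v,d)$. Following \cite{Jabr,FL}, let
\[
\Fea(d)=\{v\in\R^n_{>0}:g(v)\ge0\},\qquad \Dem=\{d\in\Cx^n:\Fea(d)\ne\emptyset\}.
\]
Both sets are convex. We call the elements of $\Fea(d)$ \emph{relaxed solutions} and consider
\begin{equation}\label{eq:relax}
\text{maximize }\sum_k w_k\log v_k\quad\text{subject to }v\in\Fea(d).
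\end{equation}

\begin{definition}
The relaxation approach \emph{succeeds} if \eqref{eq:relax} has an optimizer and $g$ vanishes there. It returns that optimizer.
\end{definition}

\subsection{Energy function approach}

As our energy function we take a Lagrangian dual, of the kind used in \cite{LL,MLB}. For $V,\lambda\in\Cx^n$ let
\begin{align*}
L(V,\lambda)&=\sum_k w_k|V_k|^2+\sum_k\ip{\lambda_k}{f_k(V)-d_k}\\
&=-V^{\sf H}HV+2\re(c^{\sf H}V)-\sum_k\ip{\lambda_k}{d_k},
\end{align*}
where $H=H(\lambda)$ is the Hermitian part of $\diag(\lambda)Y-\diag(w)$ and $c=-\frac12\diag(\lambda)Y_0$. On the open convex set $\Omega=\{\lambda:H(\lambda)\succ0\}$ define
\[
E(\lambda)=\max_V L(V,\lambda)=c^{\sf H}H^{-1}c-\sum_k\ip{\lambda_k}{d_k}.
\]
The maximum is attained only at $V(\lambda)=H^{-1}c$. The function $E$ is smooth and convex, and $\nabla E(\lambda)=f(V(\lambda))-d$. So $\lambda$ minimizes $E$ exactly when $V(\lambda)$ solves \eqref{eq:bim}. In that case $V(\lambda)$ is the strict maximizer of $\sum_kw_k|V_k|^2$ subject to \eqref{eq:bim}. Hence all minimizers give the same $V(\lambda)$.

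\begin{definition}
The energy function approach \emph{succeeds} if $E$ has a minimizer $\lambda\in\Omega$ and $V(\lambda)$ has no zero entry. It returns $(|V_k(\lambda)|^2)_{k\in[n]}$.
\end{definition}

\subsection{Fixed-point approach}

We use a backward/forward sweep that solves each two-bus problem exactly, in the spirit of \cite{Ces}. Given $v\in\R^n_{>0}$, visit the lines from the leaves to the root. At line $k$, compute $R_k$ from \eqref{eq:a}, let $\ell_k$ be the smallest real root of
\[
|R_k+z_k\ell|^2=v_{\pi(k)}\ell,
\]
and compute $S_k$ from \eqref{eq:b}. Real roots are necessarily nonnegative. If there is none, the sweep is undefined at $v$. Otherwise set
\[
G_k(v)=1-\sum_{h\in\Pth_k}\ip{z_h}{R_h+S_h}.
\]
The map $G$ costs $O(n)$ operations and is continuous on its domain. Its fixed points solve \eqref{eq:pf}. We iterate
\begin{equation}\label{eq:iter}
v^{(0)}=\hat v,\qquad v^{(t+1)}=G(v^{(t)}).
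\end{equation}

\begin{definition}
The fixed-point approach \emph{succeeds} if all iterates \eqref{eq:iter} are defined and converge to a fixed point of $G$ in $\R^n_{>0}$. It returns the limit.
\end{definition}

\section{Theoretical results on the approaches and on the high-voltage solution}\label{sec:main}

With reverse flows, a larger loss downstream can reduce a current upstream, so currents are not monotone. We compare complex flows instead, using on each line an order defined by a planar cone. The cones may widen towards the substation. The idea of propagating a loss perturbation towards the root is due to \cite{GLTL}, and monotone sequences were used in \cite{DMS,HWWZ}.

\begin{definition}\label{def:adm}
A vector $v\in\R^n_{>0}$ is \emph{admissible} if there are cones $C_k$ with $K_k\subseteq C_k\subseteq K_k^*$ that have the following property. For every $k\in[n]$ and every $\xi\in D_k:=K_k+\sum_{m\in\chl(k)}C_m$, there is $\tau\ge0$ with
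\begin{equation}\label{eq:adm}
\xi-\tau z_k\in C_k,\qquad \tau v_{\pi(k)}+2\ip{\hat S_k}{\xi-\tau z_k}\ge0.
\end{equation}
\end{definition}

If $v$ is admissible, then so is every larger vector, with the same cones. Explicit tests are given in Theorem \ref{thm:adm}. Let $v^\circ$ be the vector with entries $v^\circ_k=4^{-|\Pth_k|}$.

\begin{theorem}[Equivalent Approaches for Arbitrary Ratios]\label{thm:main}
The following are equivalent:
\begin{enumerate}
\item[(i)] the power flow equations have an admissible solution;
\item[(ii)] there is an admissible relaxed solution;
\item[(iii)] the fixed-point approach succeeds and returns an admissible vector;
\item[(iv)] the relaxation approach succeeds and returns an admissible vector.
\end{enumerate}
If $d$ is not on the boundary of $\Dem$, they are also equivalent to:
\begin{enumerate}
\item[(v)] the energy function approach succeeds and returns an admissible vector.
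\end{enumerate}
When they hold, the approaches return the same solution $v^\star$, and $v^\star\ge v$ for every solution and every relaxed solution $v$, admissible or not. If $v^\circ$ is admissible, all of this remains true with the word ``admissible'' deleted from (i)--(v).
\end{theorem}

\begin{proof}
A successful approach returns a solution. So every statement implies (ii), with or without the word ``admissible''. For the converse, suppose $\Fea(d)\ne\emptyset$ and fix an admissible vector $v^a$ that either belongs to $\Fea(d)$ or equals $v^\circ$. It suffices to show that the approaches return one solution $v^\star\ge v^a$ that dominates $\Fea(d)$. We prove that it dominates the larger set
\begin{equation}\label{eq:Fplus}
\Fea^+=\bigcup\{\Fea(d'):d'_k-d_k\in K_k\text{ for all }k\}.
\end{equation}

\paragraph{The fixed-point approach}
We show by induction that $v^{(t)}$ is defined and that
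\begin{equation}\label{eq:ind}
v^{(t)}\le\dots\le v^{(0)}=\hat v,\qquad v^{(t)}\ge v'\ \text{ for all }v'\in\Fea^+,\qquad v^{(t)}\ge v^a.
\end{equation}
For $t=0$ the second property is Lemma \ref{lem:upper}. The third follows from the second if $v^a\in\Fea(d)$, and from Lemma \ref{lem:floor} if $v^a=v^\circ$.

Assume \eqref{eq:ind} up to $t$. Since $\Fea^+\neq\emptyset$, Lemma \ref{lem:comp}(a) shows that $v^{(t+1)}$ is defined and dominates $\Fea^+$. The inequality $v^{(t+1)}\le v^{(t)}$ is Lemma \ref{lem:upper} for $t=0$. For $t\ge1$ it is Lemma \ref{lem:comp}(b) applied to $v^{(t)}\le v^{(t-1)}$. The third property follows as for $t=0$.

The iterates therefore decrease to a limit $v^\star\ge v^a>0$ that dominates $\Fea^+$. By Lemma \ref{lem:comp}(a) the sweep is defined at $v^\star$, and by continuity $G(v^\star)=v^\star$.

\paragraph{The convex relaxation approach}
The solution $v^\star$ is the greatest element of $\Fea(d)$. The objective of \eqref{eq:relax} increases strictly in each coordinate, so $v^\star$ is its only optimizer.

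\paragraph{The energy function approach}
Let $d$ be interior to $\Dem$. By Lemma \ref{lem:slater}, the concave constraints $g\ge0$ satisfy Slater's condition. The point $v^\star$ maximizes each of the $n$ coordinates subject to these constraints. Collecting the KKT multipliers of the $n$ problems as rows gives an entrywise nonnegative matrix $M$ with
\begin{equation}\label{eq:MJ}
MJ=-\mathrm{Id},\qquad J=\frac{\partial g}{\partial v}(v^\star).
\end{equation}
Being invertible, $M$ has no zero column. Hence $\mu=M^{\sf T}w$ has positive entries, and $w+J^{\sf T}\mu=0$.

The linearization of $\ell_k-|S_k|^2/v_{\pi(k)}$ at the solution is
\[
\tilde g_k=\ell_k-2\ip{s_k}{S_k}+|s_k|^2v_{\pi(k)},\qquad s_k=S_k^\star/v^\star_{\pi(k)}.
\]
Consider the affine space of all $(v,\ell,R,S)$ satisfying \eqref{eq:b} and \eqref{eq:c}. Since $w+J^{\sf T}\mu=0$ and $g(v^\star)=0$, the affine function $w^{\sf T}v+\mu^{\sf T}\tilde g$ equals $w^{\sf T}v^\star$ on the nonempty subspace where \eqref{eq:a} also holds. By linear algebra there is $\lambda\in\Cx^n$ such that, on the whole space,
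\[
w^{\sf T}v+\mu^{\sf T}\tilde g+\sum_k\Big\langle\lambda_k,\,R_k+\jj b_kv_k-\sum_{m\in\chl(k)}S_m-d_k\Big\rangle=w^{\sf T}v^\star.
\]
The branch variables of an arbitrary $V\in\Cx^n$ lie in this space. For them the second argument of the inner product is $f_k(V)-d_k$, and $\tilde g_k=|I_k-\conj{s_k}V_{\pi(k)}|^2$. Thus
\[
L(V,\lambda)=w^{\sf T}v^\star-\sum_k\mu_k\,|I_k-\conj{s_k}V_{\pi(k)}|^2.
\]
The affine map $V\mapsto(I_k-\conj{s_k}V_{\pi(k)})_k$ is triangular with diagonal entries $-1/z_k$, and it vanishes at the phasor vector $V^\star$ of $v^\star$. Therefore $H(\lambda)\succ0$, $V(\lambda)=V^\star$ and $\nabla E(\lambda)=0$.
\end{proof}

We next identify admissible vectors. Part (b) below is the threshold announced in the introduction. Part (a) is a sign condition of the type used in \cite{HWWZ}, with parallel impedances exempted. The hypothesis of (c) is a non-strict form of condition C1 of \cite{GLTL}.

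\begin{theorem}[Conditions for Admissibility]\label{thm:adm}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $\ip{\hat S_k}{\xi}\ge0$ for every $k$ and every $\xi\in\{z_m,\jj b_m:m\in\Sub_k\}$ that is not a real multiple of $z_k$. Then every $v>0$ is admissible.
\item[(b)] In any network, $v>0$ is admissible whenever
\begin{equation}\label{eq:law}
\tan(\Delta/2)\,e^{\Lambda(v)}\le1.
\end{equation}
\item[(c)] Let $b=0$ and $\underline v>0$. Let $\hat S_k^-$ be the componentwise maximum of $-\hat S_k$ and $0$ in $\R^2$, and put $\Phi_k\xi=\xi-2\ip{\hat S_k^-}{\xi}z_k/\underline v_k$. Suppose that $\Phi_{k_1}\cdots\Phi_{k_{t-1}}z_{k_t}$ lies in the closed first quadrant for every chain with $k_{i+1}\in\chl(k_i)$. Then every relaxed solution $v\ge\underline v$ is admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
The vectors $\xi$ for which \eqref{eq:adm} can be met form a cone, and this cone contains $z_k$ (take $\tau=1$). So it is enough to check generators that are not parallel to $z_k$.

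\textbf{(a):} Take $C_k=K_k$, so that $D_k=K_k$, and take $\tau=0$.

\textbf{(b):} If $\Delta=0$, part (a) applies. Let $\Delta>0$, and measure angles from the lower edge of $K$, so that $K$ is the sector of angles $[0,\Delta]$. For $0\le y\le\log\cot(\Delta/2)$ put $\beta(y)=2\arctan e^{-y}\in[\Delta,\pi/2]$. Then
\[
\cot\beta(y)=\sinh y,\qquad \sin\beta(y)=1/\cosh y.
\]
Let $C(y)$ be the sector of angles $[\Delta-\beta(y),\beta(y)]$. Its opening is less than $\pi$, and $K\subseteq C(y)\subseteq C(0)=K^*$.

Put $y_k=\sum_{h\in\Pth_k\setminus\{k\}}\varepsilon_h$ and $C_k=C(y_k)$. By \eqref{eq:law} we have $y_k+\varepsilon_k\le\log\cot(\Delta/2)$. Moreover $D_k\subseteq C(y_k+\varepsilon_k)$, so it suffices to check the two edges of this last sector. By reflection in the bisector of $K$, we need only treat the upper edge.

Write $\beta_0=\beta(y_k)$ and $\beta_1=\beta(y_k+\varepsilon_k)$, and let $\varphi$ be the angle of $z_k$. Then $0\le\varphi\le\beta_1\le\beta_0\le\pi/2$. If $\varphi=\beta_1$, the edge is parallel to $z_k$. Otherwise it is generated by $\xi=e^{\jj\beta_0}+\sigma e^{\jj\varphi}$, where
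\[
\sigma=\frac{\sin(\beta_0-\beta_1)}{\sin(\beta_1-\varphi)}
\ge\frac{\sin(\beta_0-\beta_1)}{\sin\beta_1}
=\frac{\sinh(y_k+\varepsilon_k)-\sinh y_k}{\cosh y_k}\ge\varepsilon_k .
\]
The last step uses the convexity of $\sinh$ on $[0,\infty)$. Take $\tau=\sigma/|z_k|$. Then $\xi-\tau z_k=e^{\jj\beta_0}$ lies in $C_k$ and is a unit vector of $K^*$. Hence
\[
\tau v_{\pi(k)}\ge2\dist(\hat S_k,K)\ge-2\ip{\hat S_k}{e^{\jj\beta_0}}.
\]

\textbf{(c):} Let $C_k$ be generated by the stated vectors with $k_1=k$, including $z_k$ itself. It lies in the first quadrant and hence in $K_k^*$. For $m\in\chl(k)$ and $\xi\in C_m$, take $\tau=2\ip{\hat S_k^-}{\xi}/\underline v_k\ge0$. Then $\xi-\tau z_k=\Phi_k\xi\in C_k$. In particular $C_m\subseteq C_k$, so $K_k\subseteq C_k$, and $D_k$ is generated by $z_k$ and the cones $C_m$. Lemma \ref{lem:upper} and \eqref{eq:b}--\eqref{eq:c} give $v_{\pi(k)}-2\ip{\hat S_k}{z_k}\ge v_k\ge\underline v_k$. The left side of the inequality in \eqref{eq:adm} is therefore at least $2\ip{\hat S_k^-+\hat S_k}{\xi}\ge0$.
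\end{proof}

Without shunts, part (a) holds for all demands when the ratio is common. It holds for all ratios when every bus consumes active and reactive power. In both cases Theorem \ref{thm:main} applies without the word ``admissible''. The same is true whenever $v^\circ$ satisfies \eqref{eq:law}, which is a condition on the data alone.

For deep feeders with generation, it is more useful to apply \eqref{eq:law} at realistic voltages. For example, let $\Delta\le40^\circ$ and suppose that $\sum_h|z_h|\dist(\hat S_h,K)\le0.4$ per unit along every path from the root. Then every profile with all $|V_k|\ge0.9$ is admissible.

The next result collects further properties of $v^\star$.

\begin{theorem}[Properties of the High-Voltage Solution]\label{thm:prop}
Suppose that statement (ii) of Theorem \ref{thm:main} holds.
\begin{enumerate}
\item[(i)] \emph{Monotonicity:} if $d'_k-d_k\in K_k$ for all $k$, then every solution for $d'$ is at most $v^\star$.
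\item[(ii)] \emph{Stability and regularity:} if $d$ is interior to $\Dem$, then $V^\star$ is the only solution of the form $V(\lambda)$ with $\lambda\in\Omega$. The Jacobian of $g$ at $v^\star$ has an entrywise nonpositive inverse.
\item[(iii)] \emph{Convexity:} let $\mathcal D$ be a convex set of demands for each of which $v^\circ$ is admissible. Then the solvable demands in $\mathcal D$ form the convex set $\mathcal D\cap\Dem$, and each $v^\star_k$ is a concave function on it.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i):} We showed that $v^\star$ dominates $\Fea^+$.

\textbf{(ii):} If $V(\lambda)$ is a solution, then $\lambda$ minimizes $E$, and all minimizers give $V^\star$. The second claim is \eqref{eq:MJ}.

\textbf{(iii):} The first claim is the last sentence of Theorem \ref{thm:main}. A convex combination of high-voltage solutions is a relaxed solution for the corresponding combination of demands. It is therefore dominated by the high-voltage solution there.
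\end{proof}

Finally, we show that \eqref{eq:law} is optimal. The construction exposes a nonconvex part of the solvability set by a linear combination of the injections, a device also used in \cite{DT}.

\begin{theorem}[Sharpness of the Threshold]\label{thm:sharp}
Fix $\Delta_0\in(0,\pi/2]$ and $\Lambda_0>\log\cot(\Delta_0/2)$. Consider the shunt-free instances with rational data, two impedance angles and $\Delta\le\Delta_0$, in which some relaxed solution and all solutions satisfy $\Lambda(v)<\Lambda_0$.
\begin{enumerate}
\item[(i)] One such instance has no solution.
\item[(ii)] One such instance has exactly two solutions, neither of which dominates the other. The fixed-point approach fails on it.
\item[(iii)] Deciding solvability is NP-hard on these instances.
\end{enumerate}
\end{theorem}

\begin{proof}
Rational points are dense on the unit circle. So we can choose $\Delta\in(0,\Delta_0)$ such that $u=e^{\jj\Delta}$ is rational and
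\[
\int_0^{\pi/2-\Delta}\frac{d\psi}{\cos\psi}=\log\cot(\Delta/2)<\Lambda_0.
\]
The cone $K$ will be generated by $1$ and $u$. Choose $0=\psi_1<\dots<\psi_N=\pi/2-\Delta$ with each $\lambda_k=e^{-\jj\psi_k}$ rational, and with mesh so fine that
\begin{equation}\label{eq:mesh}
\sum_{k=2}^N\delta_k\Big(1+\frac{\delta_k}2\Big)<\Lambda_0,\qquad \delta_k=\frac{\psi_k-\psi_{k-1}}{\cos\psi_k}.
\end{equation}
Put $\lambda_0=0$ and $a_k=\re\lambda_k$. Then $a_k>0$ for $k\ge1$, and $\ip{\lambda_N}{u}=0$.

\emph{Step 1: a rigid path.} Take the path $0,1,\dots,N$ with $z_k=\Gamma^k$, where $\Gamma$ is a large integer. Let $f$ be its map \eqref{eq:bim}, and put $Q(V)=-\sum_{k=1}^N\ip{\lambda_k}{f_k(V)}$. Collecting terms by line gives
\[
Q(V)=\sum_{k=1}^N\Gamma^{-k}\Big(a_{k-1}|V_{k-1}|^2+a_k|V_k|^2-\re\big[(\conj{\lambda_{k-1}}+\lambda_k)V_{k-1}\conj{V_k}\big]\Big).
\]
Completing squares from $k=N$ downwards, with $V_0=1$, we obtain
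\[
Q(V)=\text{const}+\sum_{k=1}^N\Gamma^{-k}p_k|V_k-\rho_kV_{k-1}|^2,
\]
where
\[
p_N=a_N,\qquad \rho_k=\frac{\conj{\lambda_{k-1}}+\lambda_k}{2p_k},\qquad
p_{k-1}=a_{k-1}+\frac{a_{k-1}-p_k|\rho_k|^2}{\Gamma}\quad(k\ge2).
\]
As $\Gamma\to\infty$ we have $p_k\to a_k>0$, and $\rho_k\to\rho_k^\infty=(\conj{\lambda_{k-1}}+\lambda_k)/(2a_k)$, which has positive real part. For large $\Gamma$, the function $Q$ therefore has the unique minimizer $V_k^\dagger=\rho_1\cdots\rho_k$. Its entries are rational and nonzero.

Let $d^\dagger=f(V^\dagger)$, and let $e_N$ be the last unit vector. Since $\ip{\lambda_N}{u}=0$,
\begin{equation}\label{eq:rigid}
f(V)=d^\dagger+t\,u\,e_N\ \text{ with }t\in\R\quad\Longrightarrow\quad V=V^\dagger\text{ and }t=0,
\end{equation}
because the hypothesis gives $Q(V)=Q(V^\dagger)$.

\emph{Step 2: the index of the path.} At $V^\dagger$ we have
\[
z_kR_k=v^\dagger_{k-1}\rho_k(1-\conj{\rho_k}),\qquad z_k\ell_k=\Gamma^{-k}v^\dagger_{k-1}|1-\rho_k|^2.
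\]
Each $v_k^\dagger$ has a positive limit as $\Gamma\to\infty$, and $\hat S_k=R_k-\sum_{m>k}z_m\ell_m$. Hence
\[
\varepsilon_k\to2\dist\big(\rho^\infty_k(1-\conj{\rho^\infty_k}),K\big).
\]
For $k=1$ this limit is zero, since $\rho_1^\infty=1/2$. For $k\ge2$ we have $|1-\rho_k^\infty|=|\lambda_k-\lambda_{k-1}|/(2a_k)\le\delta_k/2$, so the limit is at most $\delta_k(1+\delta_k/2)$. By \eqref{eq:mesh} we can fix $\Gamma$ with $\sum_k\varepsilon_k<\Lambda_0$. We then fix a rational $\eta_0>0$ such that this inequality survives any change of the $\hat S_k$ by at most $2\eta_0$, with $v^\dagger$ held fixed. All choices so far depend only on $\Delta_0$ and $\Lambda_0$.

\emph{Step 3: the leaves.} Take positive integers $\alpha_1,\dots,\alpha_q$ with sum $\Sigma$, and an integer $B\in[0,\Sigma]$. Put $\eta=\eta_0/\Sigma$. Attach $q$ leaves to bus $N$, and give leaf $i$
\[
\text{the impedance }\ \frac{v_N^\dagger}{3\eta\alpha_i}\,u\qquad\text{and the demand }\ \frac{2\eta\alpha_i}{3}\,u.
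\]
Give bus $N$ the demand $d_N^\dagger-\eta(\Sigma+B)u$, and each bus $k<N$ of the path the demand $d_k^\dagger$.

Consider any solution. By \eqref{eq:b}, the flow sent to leaf $i$ is $\sigma_iu$ with $\sigma_i$ real. By \eqref{eq:rigid}, the path voltages equal $V^\dagger$ and $\sum_i\sigma_i=\eta(\Sigma+B)$. Equations \eqref{eq:b} and \eqref{eq:d} for leaf $i$ become
\[
\sigma_i=\frac{2\eta\alpha_i}{3}+\frac{\sigma_i^2}{3\eta\alpha_i}.
\]
Thus $\sigma_i=\eta\alpha_i$ or $\sigma_i=2\eta\alpha_i$, and the leaf voltage is $\frac23V_N^\dagger$ or $\frac13V_N^\dagger$ respectively. Conversely, every choice of roots with the required sum gives a solution. So solutions correspond bijectively to the sets $U\subseteq[q]$ with $\sum_{i\in U}\alpha_i=B$, where $U$ is the set of leaves at the lower voltage.

The demands are affine in $B$, and the cases $B=0$ and $B=\Sigma$ are solvable. By convexity, every $B$ has a relaxed solution with path voltages $v^\dagger$. The leaf lines contribute nothing to $\Lambda$, because their lossless flows lie in $K$. The lossless flows on the path differ from those of Step 2 by $\eta(\Sigma/3+B)\le2\eta_0$ in modulus. Hence this relaxed solution and all solutions have $\Lambda<\Lambda_0$.

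For (i), take $\alpha=(2)$ and $B=1$. For (ii), take $\alpha=(1,1)$ and $B=1$. The two solutions differ by exchanging the high and the low leaf. Neither is a fixed point of $G$, since the sweep selects the smaller root at both leaves. For (iii), the construction is a polynomial reduction from the NP-complete problem \textsc{Subset Sum} \cite{GJ}.
\end{proof}

The path above is resistive only for convenience. Multiplying all impedances and demands by one complex number of modulus one changes neither the solutions nor $\Lambda$, so the sector $K$ can be rotated within the first quadrant.

\section{Conclusions}\label{sec:concl}

The high-voltage solution of a radial network, and the agreement of the algorithms that compute it, do not depend on a common $R/X$ ratio. They persist, with capacitive shunts and fixed taps, as long as the reverse flow index is at most $\log\cot(\Delta/2)$. This bound is infinite in the setting of \cite{DMS} and is optimal for every positive spread.

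Two qualifications remain. The dual energy function is covered only off the boundary of $\Dem$, whereas the sweep and the relaxation are covered on it too. When neither $v^\circ$ nor any relaxed solution is admissible, we do not decide whether a solution exists. Theorem \ref{thm:sharp} shows that no polynomial-time method decides solvability in general unless $\mathrm{P}=\mathrm{NP}$. Unbalanced networks and resistive or inductive shunts are not treated here.

\appendices
\section{Supporting lemmas}

In Lemmas \ref{lem:line}--\ref{lem:floor}, $v^a$ is a fixed admissible vector with cones $C_k$ and $D_k$. The set $\Fea^+$ is defined in \eqref{eq:Fplus}. The flows $(\ell',R',S')$ of $v'\in\Fea^+$ are computed from a demand $d'$ as in \eqref{eq:Fplus} with $v'\in\Fea(d')$.

\begin{lemma}\label{lem:upper}
Every $v'\in\Fea^+$ satisfies $v'\le\hat v$ and $R'_k\in\hat S_k+K_k$. If $0<v\le\hat v$, then each $R_k$ computed by the sweep at $v$ lies in $\hat S_k+K_k$. If the sweep is defined at $\hat v$, then $G(\hat v)\le\hat v$.
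\end{lemma}

\begin{proof}
Summing \eqref{eq:a} and \eqref{eq:b} over $\Sub_k$ gives
\begin{equation}\label{eq:sum}
R'_k-\hat S_k=\sum_{m\in\Sub_k}\jj b_m(\hat v_m-v'_m)+\sum_{m\in\Sub_k\setminus\{k\}}z_m\ell'_m+\sum_{m\in\Sub_k}(d'_m-d_m).
\end{equation}
Since $\ell'\ge0$, the last two sums and $S'_k-R'_k$ lie in $K_k$. They therefore have nonnegative inner product with $z_k$. By \eqref{eq:c} and \eqref{eq:lin},
\[
\hat v_k-v'_k=\sum_{h\in\Pth_k}\ip{z_h}{R'_h+S'_h-2\hat S_h}\ge\big(A(\hat v-v')\big)_k.
\]
As $(\mathrm{Id}-A)^{-1}$ is nonnegative, $v'\le\hat v$. The first sum in \eqref{eq:sum} then lies in $K_k$ too.

The sweep at $v$ satisfies \eqref{eq:sum} with $v'=v$, $d'=d$ and its own flows. This gives the second claim. It also gives $\ip{z_h}{R_h+S_h}\ge2\ip{z_h}{\hat S_h}$, and hence the third.
\end{proof}

\begin{lemma}\label{lem:line}
Fix a line $k$ and a number $\nu\ge v^a_{\pi(k)}$. Suppose that
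\[
R\in\hat S_k+K_k,\qquad R'-R\in D_k,\qquad S'=R'+z_k\ell',\qquad |S'|^2\le\nu\ell'.
\]
Then $|R+z_k\ell|^2=\nu\ell$ has a real root. For its smallest root $\ell$ and $S=R+z_k\ell$,
\[
R'-R\in C_k,\qquad S'-S\in C_k,\qquad \nu-2\ip{z_k}{R}-|z_k|^2\ell\ge\nu/4.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:adm} to $\xi=R'-R$, and put $u=\xi-\tau z_k\in C_k$. Let $\tilde\ell=\ell'+\tau\ge0$ and $\tilde S=R+z_k\tilde\ell=S'-u$. Since $\tilde S-\hat S_k\in K_k$ and $u\in K_k^*$, we have $2\ip{\tilde S}{u}\ge2\ip{\hat S_k}{u}\ge-\tau\nu$. Therefore
\[
|\tilde S|^2=|S'|^2-2\ip{\tilde S}{u}-|u|^2\le\nu\ell'+\nu\tau=\nu\tilde\ell.
\]
The convex quadratic $|R+z_k\ell|^2-\nu\ell$ is thus nonpositive at $\tilde\ell$, so it has a smallest root $\ell\le\tilde\ell$. Both $R'-R=u+\tau z_k$ and $S'-S=u+(\tilde\ell-\ell)z_k$ lie in $C_k$.

Let $a=\ip{z_k}{R}$. The two roots are nonnegative, with sum $(\nu-2a)/|z_k|^2$ and product $|R|^2/|z_k|^2$. Hence $\nu-2a\ge2|z_k||R|\ge2a$, so $a\le\nu/4$. Also $|z_k|^2\ell\le(\nu-2a)/2$. It follows that $\nu-2a-|z_k|^2\ell\ge(\nu-2a)/2\ge\nu/4$.
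\end{proof}

\begin{lemma}\label{lem:comp}
Let $v^a\le v\le\hat v$ and $0<v'\le v$.
\begin{enumerate}
\item[(a)] If $v'\in\Fea^+$, then the sweep is defined at $v$, its flows satisfy $R'_k-R_k\in D_k$, and $G(v)\ge v'$.
\item[(b)] If the sweep is defined at $v'$, then it is defined at $v$, and $G(v)\ge G(v')$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (b), let $(\ell',R',S')$ be the flows of the sweep at $v'$, and let $d'=d$. In both cases $|S'_k|^2\le v'_{\pi(k)}\ell'_k\le v_{\pi(k)}\ell'_k$.

We show, from the leaves upwards, that the sweep at $v$ is defined on $\Sub_k$ and that $R'_k-R_k$ and $S'_k-S_k$ lie in $C_k$. If this holds for the children of $k$, then
\[
R'_k-R_k=(d'_k-d_k)+\jj b_k(v_k-v'_k)+\sum_{m\in\chl(k)}(S'_m-S_m)\in D_k.
\]
Lemma \ref{lem:upper} gives $R_k\in\hat S_k+K_k$, and Lemma \ref{lem:line} with $\nu=v_{\pi(k)}$ completes the step.

Since $C_h\subseteq K_h^*$, we obtain $\ip{z_h}{R_h+S_h}\le\ip{z_h}{R'_h+S'_h}$ for every $h$. Summing over $h\in\Pth_k$ proves both inequalities.
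\end{proof}

\begin{lemma}\label{lem:floor}
Let $v^a=v^\circ$ and $v'\in\Fea(d)$. Then $\hat v\ge v^\circ$. If moreover $\max(v^\circ,v')\le v\le\hat v$ and $G(v)\le v$, then $G(v)\ge v^\circ$.
\end{lemma}

\begin{proof}
For the first claim let $v^+=\hat v$, $R=\hat S$ and $\ell=0$. For the second let $v^+=G(v)$, with $R$ and $\ell$ from the sweep at $v$. In both cases Lemmas \ref{lem:upper} and \ref{lem:comp} give $v^+\ge v'$, $R_k\in\hat S_k+K_k$ and $R'_k-R_k\in D_k$. Also
\[
v_k^+=v^+_{\pi(k)}-2\ip{z_k}{R_k}-|z_k|^2\ell_k.
\]
We argue from the root downwards, starting from $v_0^+=1$. Suppose $\nu:=v^+_{\pi(k)}\ge v^\circ_{\pi(k)}$. Since $\nu\ge v'_{\pi(k)}$, Lemma \ref{lem:line} applies and gives a smallest root $\ell^+\ge0$ of $|R_k+z_k\ell|^2=\nu\ell$.

We claim that $\ell_k\le\ell^+$. In the first case $\ell_k=0$. In the second, $\nu\le v_{\pi(k)}$ gives $|R_k+z_k\ell^+|^2\le v_{\pi(k)}\ell^+$, and the claim follows from the choice of $\ell_k$. The last inequality of Lemma \ref{lem:line} now yields $v_k^+\ge\nu/4\ge v_k^\circ$.
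\end{proof}

\begin{lemma}\label{lem:slater}
If $d$ is interior to $\Dem$, then some $v>0$ has $g_k(v)>0$ for all $k$.
\end{lemma}

\begin{proof}
Take $v_k=1$, $\ell_k=\eta$ and $S_k=-R_k=\eta z_k/2$, with $\eta>0$ small. Then \eqref{eq:b} and \eqref{eq:c} hold, and $|S_k|^2<\ell_k$. Let $d^\circ$ be the demand defined by \eqref{eq:a}. Since $d$ is interior, $d=td^\circ+(1-t)d'$ for some $d'\in\Dem$ and $t\in(0,1)$. Combine the point just constructed with a point of $\Fea(d')$, using the same coefficients. The joint concavity of $g$ gives the claim.
\end{proof}

\end{document}
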